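# Pareto-optimal rate caps for energy sharing among any number of battery-equipped renewable generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Renewable generators that own batteries can become more reliable by covering each other's deficits. For two such agents with Markov modulated net generation, Deulkar and Nair determined which caps on the rate of assistance are Pareto-optimal, and asked for an extension to more agents. We extend their mechanism to any number of agents on any strongly connected network of lossless, capacitated lines. Each agent has one cap, on the rate at which it may draw energy. Suppose that net generation is stationary and satisfies a diversity condition, which does not require the Markov property and is weaker than their assumptions when there are two agents. We show that a vector of caps is Pareto-optimal, among all such vectors, if and only if some agent may draw at its maximum rate. From any other vector, the agents can move to the Pareto frontier while dividing a positive reduction in lost load in any prescribed proportions, and in exactly one way. These results also hold over sufficiently long finite horizons, and a weak form holds without diversity. A three-agent example shows that they fail if the caps are placed on lenders instead.

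## 1 Introduction

A wind or solar generator with a supply commitment relies on its battery to ride out periods of low output. It loses load when the battery is empty, and wastes energy when the battery is full. Interconnected generators (agents) can reduce both losses by helping one another. In the absence of payments, however, an agent will take part only if its own loss of load rate (LLR) improves.

Deulkar and Nair [1] studied this problem for two agents, each of which covers the other's deficit up to an agreed rate. Their main theorem says that a pair of rates is Pareto-optimal exactly when one of the two is maximal, and that some such pair benefits both agents. They left open the extension of the mechanism and of its Pareto frontier to more agents, as well as the treatment of shorter timescales.

Three difficulties arise with more agents. Several agents may compete for the same energy, so even the dynamics need a new definition. Help given by one agent to another affects third parties. Finally, a limit on lending is no longer the same thing as a limit on borrowing.

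We give a mechanism for $n$ agents on a strongly connected, lossless network, in which Agent $j$ may draw energy at a rate of at most $c_j\in[0,c_{j,\max}]$. For $n=2$ it is the mechanism of [1]. Our main result, Theorem 4.4, has the following consequences under the diversity condition of Section 2.1. They hold in the long run for stationary inputs, and over every finite horizon beyond an explicit threshold.

- The Pareto-optimal configurations are exactly those with $c_j=c_{j,\max}$ for some $j$. One unrestricted agent is enough, however large the network.
- Every other configuration can be improved to a Pareto-optimal one with any prescribed division of the gain, and the division determines the configuration.
- Some Pareto-optimal configuration is strictly better than standalone operation for all $n$ agents.

The theorem of [1] is a special case. Without diversity, and even on a single data trace, configurations with a maximal cap still attain every Pareto-optimal LLR vector, and none of them can be strictly improved for all agents at once. As in [1], optimality is relative to the configurations of the mechanism, not to all control policies.

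Section 2 sets up the model and the mechanism. Section 3 proves monotonicity of the loss of load rates, and Section 4 derives the Pareto frontier. Section 5 works out two examples that mark the limits of the result, and Section 6 concludes. The longer technical proofs are in the appendix.

### Related literature

One line of work on shared storage allows payments and studies coalitional cost allocation [2]. A second studies a central operator, who either dispatches several batteries [3] or runs one common battery under fairness constraints [4].

Closest to this paper are [1] and its precursor for two Erlang-B loss systems [5]. We take from them the plan of deriving the frontier from monotonicity, and from [1] the coupling and energy balance arguments. Both papers improve a configuration by following a direction computed from partial derivatives. In [1] these derivatives are taken to exist and to be nonzero, which does not follow from strict monotonicity alone. Our proof uses no derivatives of the LLR.

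Several tools come from elsewhere. The mechanism is inspired by DC-bus signaling in microgrids [6]. The link between conservation, monotonicity and $\ell^1$ contraction is classical [7] and has been used for flow networks [8]. Summing over a subset of agents, as in (7) below, is familiar from M-functions and connected substitutes [9, 10]. The fixed point map in Lemma 4.1 is modelled on Nash's [11].

## 2 Model and Preliminaries

We write $[x]_+=\max(x,0)$ and $[x]_-=\max(-x,0)$. The norm $\|\cdot\|$ is the $\ell^1$ norm, and vector inequalities are componentwise. We often use the fact that the derivative of an absolutely continuous function vanishes almost everywhere (a.e.) on each of its level sets.

### 2.1 Standalone setting

There are $n\ge2$ agents. Agent $i$ has a battery of capacity $B_i\in(0,\infty)$ and level $b_i(t)$, with $b_i(0)$ fixed. Put $B=(B_1,\dots,B_n)$.

The net generation (supply minus demand) of Agent $i$ is $r_i(t)$. The *input* $r=(r_1,\dots,r_n)$ is any measurable process with values in a set $R\subseteq\mathbb R^n$ such that $\mathbb E\int_0^t\|r\|<\infty$ for all $t$. It may be deterministic.

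An agent operating alone has $\dot b_i=r_i$, except that its level cannot leave $[0,B_i]$. It loses load at rate $[r_i]_-\mathbf 1_{\{b_i=0\}}$. Standalone quantities carry the superscript $sa$.

Strict inequalities will need a further assumption. We call the input *diverse* if the following hold for some $\kappa>0$.

- **(D1)** The convex hull of $R$ contains the ball $\{x:\|x\|\le\kappa\}$.
- **(D2)** $R$ contains a vector $\rho^-$ whose entries are all at most $-\kappa$.
- **(D3)** For all $t,\delta>0$ and every $R$-valued step function $\rho$ on $[0,t]$, we have $\mathbb P\big(\int_0^t\|r-\rho\|<\delta\big)>0$.

Condition (D3) holds when $r$ is a function of an irreducible finite continuous-time Markov chain and $R$ is its range, since the chain can pass through unwanted states arbitrarily quickly. The same reasoning applies to irreducible finite semi-Markov processes whose holding times have full support.

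Conditions (D1) and (D2) hold if $R$ meets every open orthant. Hence the assumptions of [1] imply diversity. The converse is false: $R=\{(2,-1),(-1,2),(-1,-1)\}$ satisfies (D1) and (D2) but has no state of joint surplus.

### 2.2 Sharing mechanism

Agent $i$ can send energy to Agent $j$, without loss, at a rate of up to $C_{ij}\in[0,\infty)$, where $C_{ii}=0$. The directed graph $\{(i,j):C_{ij}>0\}$ is assumed to be strongly connected.

A *configuration* is a vector $c$, where $c_j$ caps the net rate at which Agent $j$ may draw energy when its battery is empty. An agent needs no more than its largest deficit, and can receive no more than its lines carry. We therefore set
$$c_{j,\max}=\min\Big(\sup_{\rho\in R}[\rho_j]_-,\ \sum_iC_{ij}\Big),\qquad \mathcal X=\prod_j[0,c_{j,\max}],\qquad \mathcal X^o=\prod_j[0,c_{j,\max}).$$
As in [1], overflow from a full battery is passed on regardless of the caps.

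Each agent posts a signal $u_i\in[-1,1]$. A negative signal requests energy and a positive one offers overflow. The energy transfer rate from $i$ to $j$ and the net import of $i$ are
$$\mathsf{etr}_{ij}=\varphi_{ij}(u_i-u_j),\qquad F_i=\sum_j(\mathsf{etr}_{ji}-\mathsf{etr}_{ij}).$$
Here $\varphi_{ij}$ is any fixed continuous nondecreasing function that vanishes on $(-\infty,0]$, equals $C_{ij}$ on $[1,\infty)$, and is positive on $(0,\infty)$ if $C_{ij}>0$. An example is $C_{ij}\min(1,(n-1)[x]_+)$. These functions determine how requests and overflow are divided among lines. Our results hold for every choice of them.

Let $\lambda_i$ be the rate at which Agent $i$ loses load, and $\sigma_i$ the rate at which it spills energy. Then
$$\dot b_i=r_i+F_i+\lambda_i-\sigma_i.\tag{1}$$

Let $h_i=[-r_i-c_i]_+$ be the part of the deficit that exceeds the cap. An empty agent first gives up as much of $h_i$ as is necessary. It then lowers its signal, and it loses further load only once the signal has reached $-1$. A full agent raises its signal, and spills only once the signal has reached $1$. Table 1 encodes these rules through a single real variable, the *status* $z_i$.

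| Status | $b_i$ | $u_i$ | $\lambda_i$ | $\sigma_i$ |
|---|---|---|---|---|
| $z_i\le-2$ | $0$ | $-1$ | $h_i-z_i-2$ | $0$ |
| $-2\le z_i\le-1$ | $0$ | $z_i+1$ | $h_i$ | $0$ |
| $-1\le z_i\le0$ | $0$ | $0$ | $-z_ih_i$ | $0$ |
| $0\le z_i\le B_i$ | $z_i$ | $0$ | $0$ | $0$ |
| $B_i\le z_i\le B_i+1$ | $B_i$ | $z_i-B_i$ | $0$ | $0$ |
| $z_i\ge B_i+1$ | $B_i$ | $1$ | $0$ | $z_i-B_i-1$ |

*Table 1: The mechanism. All columns are continuous in $z_i$. The quantities $b_i,u_i,\sigma_i$ are nondecreasing in $z_i$. The rate $\lambda_i$ is nonincreasing in $z_i$, and is nondecreasing and 1-Lipschitz in $h_i$.*

A *trajectory* is a triple $(b,\lambda,\sigma)$, with $b$ locally absolutely continuous and $\lambda,\sigma$ locally integrable, such that for a.e. $t$ some $z\in\mathbb R^n$ satisfies Table 1 and (1).

Trajectories respect the physical constraints. If $\lambda_i>h_i$, then $u_i=-1$, so $F_i\ge0$, while $\dot b_i=0$ a.e. Thus $\lambda_i\le-r_i$. A symmetric argument applies when $\sigma_i>0$. If $u_i<0$, then $F_i=-r_i-\lambda_i\le-r_i-h_i$ a.e. Hence, a.e.,
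$$\lambda_i\le[r_i]_-\mathbf 1_{\{b_i=0\}},\qquad \sigma_i\le[r_i]_+,\qquad F_i\le c_i\ \text{ whenever }u_i<0.\tag{2}$$

Our comparisons between trajectories rest on the following inequality.

**Lemma 2.1.** *Let $z,\tilde z$ be status vectors with net imports $F,\tilde F$. Take either $s_i=\operatorname{sign}(\tilde z_i-z_i)$ for all $i$, or $s_i=\mathbf 1_{\{\tilde z_i>z_i\}}$ for all $i$. Then $\sum_is_i(\tilde F_i-F_i)\le0$.*

*Proof.* The sum equals $\sum_{i,j}(s_j-s_i)(\widetilde{\mathsf{etr}}_{ij}-\mathsf{etr}_{ij})$. If $s_i>s_j$, then $\tilde z_i\ge z_i$ and $\tilde z_j\le z_j$. This gives $\tilde u_i-\tilde u_j\ge u_i-u_j$, so the $(i,j)$ term is nonpositive. The case $s_i<s_j$ is symmetric. ∎

**Lemma 2.2.** *Each locally integrable input path, configuration and initial state has a trajectory, which is unique up to null sets of times. Any two trajectories, with data $(r,c)$ and $(\tilde r,\tilde c)$, satisfy*
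$$\|\tilde b(t)-b(t)\|+\int_0^t\big(\|\tilde\lambda-\lambda\|+\|\tilde\sigma-\sigma\|\big)\le\|\tilde b(0)-b(0)\|+3\int_0^t\|\tilde r-r\|+2t\|\tilde c-c\|.\tag{3}$$

The proof is in Appendix A. Appendix C checks that for $n=2$ we recover the mechanism of [1]. That paper indexes each cap by the lender, so its $(c_1,c_2)$ is our $(c_2,c_1)$.

### 2.3 LLR characterization

Let $\ell_i(t)=\int_0^t\lambda_i$ be the cumulative lost load of Agent $i$, and let $\mathcal O(t)=\sum_i\int_0^t\sigma_i$ be the total energy spilled. Fix a horizon $T\in(0,\infty]$ and define
$$\mathsf{LLR}_i(c)=\frac{\mathbb E\,\ell_i(T)}{T}\quad(T<\infty),\qquad \mathsf{LLR}_i(c)=\lim_{t\to\infty}\frac{\mathbb E\,\ell_i(t)}{t}\quad(T=\infty).$$
The standalone rates $\mathsf{LLR}_i^{sa}$ are defined in the same way.

Whenever $T=\infty$, we assume that $r$ is stationary. By (3), changing the initial state changes $\ell_i(t)$ by at most $\|B\|$. Therefore $\mathbb E\,\ell_i(t)+\|B\|$ is subadditive, and the limit exists. In the Markov model of [1] it equals the almost sure limit used there, by bounded convergence. For every horizon, (3) also shows that the vector $\mathsf{LLR}(c)$ is Lipschitz in $c$.

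We say that we are in the **regular case** if the input is diverse and
$$T_0\le T\le\infty,\qquad\text{where }T_0=(n+4)\|B\|/\kappa .$$

## 3 Monotonicity Properties

This section establishes the following result.

**Theorem 3.1.** *For every input and horizon, and every agent $j$, the following hold on $\mathcal X$:*

- *$\mathsf{LLR}_k$ is nondecreasing in $c_j$ for each $k\ne j$;*
- *$\mathsf{LLR}_j$ is nonincreasing in $c_j$;*
- *$\sum_i\mathsf{LLR}_i$ is nonincreasing in $c_j$.*

*In the regular case, all three monotonicities are strict.*

In the regular case, then, a larger cap for one agent harms every other agent, however distant. Their combined loss is nevertheless smaller than its gain.

For the proof, we run two systems on the same input path. The original system uses $c$, and the $\sim$ system uses $\tilde c\ge c$.

**Lemma 3.2.** *If $\tilde c\ge c$ and $\tilde b(0)\le b(0)$, then $\tilde b(t)\le b(t)$ for all $t$. Moreover, for every $i$ and a.e. $t$,*
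$$\tilde\sigma_i\le\sigma_i,\qquad\tilde\lambda_i\ge\lambda_i-(\tilde c_i-c_i).\tag{4}$$

*Proof.* Let $V=\sum_i[\tilde b_i-b_i]_+$. At a given time, let $A=\{i:\tilde z_i>z_i\}$. This set contains every $i$ with $\tilde b_i>b_i$ and no $i$ with $\tilde b_i<b_i$. Where $\tilde b_i=b_i$, the two derivatives agree a.e. Hence, a.e.,
$$\dot V=\sum_{i\in A}(\tilde F_i-F_i)+\sum_{i\in A}(\tilde\lambda_i-\lambda_i)+\sum_{i\in A}(\sigma_i-\tilde\sigma_i).$$
The first sum is nonpositive by Lemma 2.1. Each term of the other two sums is nonpositive by Table 1, because $\tilde h\le h$. Since $V(0)=0$, we get $V\equiv0$.

It follows that $\dot V=0$, so $\tilde\lambda_i=\lambda_i$ and $\tilde\sigma_i=\sigma_i$ for $i\in A$. For $i\notin A$, (4) follows from Table 1, since $\tilde z_i\le z_i$ and $0\le h_i-\tilde h_i\le\tilde c_i-c_i$. ∎

The next lemma provides input patterns that separate the two systems, whatever their initial states.

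**Lemma 3.3.** *Assume (D1) and (D2). Let $c,\tilde c\in\mathcal X$ differ only in that $c_j<\tilde c_j$. There are $\delta>0$ and $R$-valued step functions $\rho^L,\rho^O$ on $[0,T_0]$ such that, for all initial states with $\tilde b(0)\le b(0)$:*

1. *under input $\rho^L$, we have $\tilde\ell_k(T_0)-\ell_k(T_0)\ge\delta$ for every $k\ne j$;*
2. *under input $\rho^O$, we have $\mathcal O(T_0)-\tilde{\mathcal O}(T_0)\ge\delta$.*

The patterns use the larger cap to open a gap between the battery levels of the two systems. They then use overflow to spread the gap to every agent, and finally convert it into lost load or spilled energy. The construction is in Appendix B.

*Proof of Theorem 3.1.* Let $c,\tilde c$ differ only in that $c_j<\tilde c_j$, and start both systems from the same state. By (4), the functions $\tilde\ell_k-\ell_k$ for $k\ne j$, and $\mathcal O-\tilde{\mathcal O}$, are nondecreasing in time. This gives the first claim.

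Since $\sum_iF_i=0$, summing and integrating (1) gives
$$\sum_i\big(\ell_i(t)-\tilde\ell_i(t)\big)=\sum_i\big(b_i(t)-\tilde b_i(t)\big)+\mathcal O(t)-\tilde{\mathcal O}(t)\ \ge\ \mathcal O(t)-\tilde{\mathcal O}(t)\ \ge\ 0.\tag{5}$$
This proves the third claim. The second follows from the other two.

Now consider the regular case, and divide time into windows of length $T_0$. Call a window good if the input on it is within $L^1$ distance $\delta/12$ of the translate of $\rho^L$ to that window. By Lemma 3.2, $\tilde b\le b$ at the start of every window. By (3), replacing the input on a good window by $\rho^L$ changes the increments of $\ell_k$ and $\tilde\ell_k$ by at most $\delta/4$ each. Lemma 3.3 therefore shows that $\tilde\ell_k-\ell_k$ grows by at least $\delta/2$ over a good window.

By (D3), the first window is good with some probability $p>0$. This gives strictness when $T_0\le T<\infty$. When $T=\infty$, stationarity makes every window good with probability $p$, so
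$$\mathsf{LLR}_k(\tilde c)-\mathsf{LLR}_k(c)\ge \frac{p\delta}{2T_0}.$$
The same argument with $\rho^O$, combined with (5), makes the third claim strict. Strictness of the second follows. ∎

## 4 Pareto-optimal sharing

We now ask which configurations the agents could agree on. We begin by showing that gains can be divided at will.

### 4.1 Existence of mutually beneficial configurations

Let $\mathcal S=\{\alpha\in\mathbb R^n:\alpha\ge0,\ \sum_i\alpha_i=1\}$.

**Lemma 4.1.** *For every input and horizon, every $c^0\in\mathcal X^o$ and every $\alpha\in\mathcal S$, there are $c\in\mathcal X\setminus\mathcal X^o$ with $c\ge c^0$ and a number $g\ge0$ such that*
$$\mathsf{LLR}(c^0)-\mathsf{LLR}(c)=g\,\alpha.\tag{6}$$
*In the regular case, $g>0$.*

*Proof.* For $x\in\mathcal S$, define
$$c_i(x)=c_i^0+(c_{i,\max}-c_i^0)\frac{x_i}{\max_kx_k}.$$
This is a continuous map into $\mathcal X\setminus\mathcal X^o$, with $c(x)\ge c^0$ and $c(x)\ne c^0$. Let $g_i(x)=\mathsf{LLR}_i(c^0)-\mathsf{LLR}_i(c(x))$ and $g(x)=\sum_ig_i(x)$. By Theorem 3.1, $g(x)\ge0$, with strict inequality in the regular case.

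The shortfalls $d_i(x)=\alpha_ig(x)-g_i(x)$ sum to zero. If $x_i=0$, then only the caps of other agents have been raised, so $g_i(x)\le0$ and $d_i(x)\ge0$.

By Brouwer's theorem, the continuous self-map of $\mathcal S$ given by
$$x_i\mapsto\frac{x_i+[d_i(x)]_+}{1+\sum_k[d_k(x)]_+}$$
has a fixed point $x$. At that point, $[d_i]_+=x_i\sum_k[d_k]_+$ for every $i$.

Suppose that $\sum_k[d_k]_+>0$. Then $d_i>0$ whenever $x_i>0$, and $d_i\ge0$ otherwise, which contradicts $\sum_id_i=0$. Hence all $d_i$ are nonpositive, and so all vanish. This is (6) with $c=c(x)$. ∎

**Lemma 4.2.** *For every input and horizon, $\mathsf{LLR}(0)\le\mathsf{LLR}^{sa}$.*

*Proof.* Take $c=0$, and at a given time let $A=\{i:u_i<0\}$. For a.e. time, (2) gives $F_i\le0$ on $A$. No energy leaves $A$, so $\sum_{i\in A}F_i$ equals the flow entering $A$, which is nonnegative. Thus that flow is zero, and $F_i=0$ on $A$. An agent with $u_i=0$ can send only to $A$, so it sends nothing. Hence $F_i\ge0$ whenever $u_i\le0$.

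When $b_i<b_i^{sa}$, we have $b_i<B_i$ and $b_i^{sa}>0$. Therefore $\dot b_i\ge r_i\ge\dot b_i^{sa}$ at a.e. such time. It follows that $b_i\ge b_i^{sa}$ always, and (2) gives $\lambda_i\le[r_i]_-\mathbf 1_{\{b_i^{sa}=0\}}$. ∎

### 4.2 Pareto frontier

**Definition 4.3.** A configuration $c\in\mathcal X$ is *Pareto-optimal* if no $c'\in\mathcal X$ satisfies both $\mathsf{LLR}(c')\le\mathsf{LLR}(c)$ and $\mathsf{LLR}(c')\ne\mathsf{LLR}(c)$. The *Pareto frontier* $\mathcal P$ is the set of such configurations.

**Theorem 4.4.** *Consider the mechanism of Section 2.2, with any number $n\ge2$ of agents on a strongly connected network. In the regular case:*

1. *$\mathcal P=\mathcal X\setminus\mathcal X^o$.*
2. *For every $c^0\in\mathcal X^o$, the map*
$$c\mapsto\frac{\mathsf{LLR}(c^0)-\mathsf{LLR}(c)}{\|\mathsf{LLR}(c^0)-\mathsf{LLR}(c)\|}$$
*is a homeomorphism from $\{c\in\mathcal P:\mathsf{LLR}(c)\le\mathsf{LLR}(c^0)\}$ onto $\mathcal S$.*
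3. *Some $c\in\mathcal P$ satisfies $\mathsf{LLR}_i(c)<\mathsf{LLR}_i^{sa}$ for all $i$.*

*For every input and horizon:*

4. *For each $c^0\in\mathcal X$, some $c\in\mathcal X\setminus\mathcal X^o$ satisfies $\mathsf{LLR}(c)\le\mathsf{LLR}(c^0)$. If $c\in\mathcal X\setminus\mathcal X^o$, then no $c'\in\mathcal X$ satisfies $\mathsf{LLR}_i(c')<\mathsf{LLR}_i(c)$ for all $i$.*

One maximal cap suffices for the following reason. Under any change of configuration, the agents whose caps do not rise cannot gain as a group. An agent whose cap is already maximal always belongs to that group.

*Proof.* Let $c,c'\in\mathcal X$. Let $A$ be a nonempty set of agents such that $c'_i\le c_i$ on $A$ and $c'_i\ge c_i$ off $A$. Write $L_A=\sum_{i\in A}\mathsf{LLR}_i$. We claim that
$$L_A(c')\ge L_A(c),\quad\text{with strict inequality in the regular case if }c'\ne c.\tag{7}$$

Let $m$ be the componentwise minimum of $c$ and $c'$. Passing from $m$ to $c'$ raises only caps outside $A$, so $L_A(c')\ge L_A(m)$ by Theorem 3.1. Passing from $m$ to $c$ raises only caps in $A$. The total LLR does not increase and no LLR outside $A$ decreases, so $L_A(m)\ge L_A(c)$. If $c'\neq c$, then at least one of these two passages is nontrivial. In the regular case, the corresponding inequality is strict. This proves (7).

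Now let $c\in\mathcal X\setminus\mathcal X^o$. For any $c'$, the set $A=\{i:c'_i\le c_i\}$ is nonempty, so (7) applies. This proves the second assertion of Part 4, and the first follows from Lemma 4.1. In the regular case, we obtain more:
$$c\in\mathcal X\setminus\mathcal X^o,\ c'\ne c\quad\Longrightarrow\quad\mathsf{LLR}_i(c')>\mathsf{LLR}_i(c)\text{ for some }i.\tag{8}$$

Assume the regular case from now on. By (8), $\mathcal X\setminus\mathcal X^o\subseteq\mathcal P$. By Lemma 4.1, no point of $\mathcal X^o$ lies in $\mathcal P$. This proves Part 1.

The domain in Part 2 is compact by Part 1. The denominator is nonzero on it by (8) with $c'=c^0$, so the map is continuous. It is onto by Lemma 4.1. Two configurations with the same image have componentwise comparable LLR vectors, so they are equal by (8). A continuous bijection from a compact set onto $\mathcal S$ is a homeomorphism.

Finally, (D2) and strong connectivity give $c_{j,\max}>0$ for all $j$, so $0\in\mathcal X^o$. Part 3 follows from Lemma 4.1 with $c^0=0$ and $\alpha_i=1/n$, together with Lemma 4.2. ∎

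Part 1 does need some diversity. If all agents have identical batteries, initial levels and net generation paths, then no energy is ever transferred, and every configuration is Pareto-optimal.

### 4.3 Bargaining solutions

Let $\gamma_i(c)=\mathsf{LLR}_i^{sa}-\mathsf{LLR}_i(c)$ be the benefit of Agent $i$. An *egalitarian solution* is a maximizer of $\min_i\gamma_i$ over $\mathcal X$. Denote the maximum by $\gamma^*$. This is the solution concept used in [1], and its uniqueness for two loss systems was shown in [5].

**Corollary 4.5.** *In the regular case, the egalitarian solution is unique and lies in $\mathcal P$, and $\gamma^*>0$. Every agent with a positive cap has benefit exactly $\gamma^*$.*

*Proof.* A maximizer $c$ exists by continuity. It lies outside $\mathcal X^o$ by Lemma 4.1, and $\gamma^*>0$ by Theorem 4.4.

Suppose that $c_i>0$ and $\gamma_i(c)>\gamma^*$. A small decrease in $c_i$ keeps $\gamma_i$ above $\gamma^*$ and strictly raises every other benefit, which is impossible.

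If $c\ne c'$ are both maximizers, we may assume that $A=\{i:c'_i<c_i\}$ is nonempty. On $A$ we have $c_i>0$, so $\gamma_i(c)=\gamma^*\le\gamma_i(c')$. This contradicts (7). ∎

The agents can test a target vector $y$ of loss of load rates without an $n$-dimensional search. Fix $\epsilon>0$ and start from $c=0$. While some $j$ has $\mathsf{LLR}_j(c)>y_j+\epsilon$, raise that $c_j$ by $\epsilon$, stopping if this would leave $\mathcal X$.

Suppose that $c^*\in\mathcal X$ satisfies $\mathsf{LLR}(c^*)\le y$ and $c\le c^*$. Then (4) gives $\mathsf{LLR}_j(c)\le y_j+c_j^*-c_j$, so each step preserves $c\le c^*$. For every input and horizon, the procedure therefore either meets all targets to within $\epsilon$ or proves that $y$ is unattainable. It evaluates $\mathsf{LLR}$ at most $1+\sum_jc_{j,\max}/\epsilon$ times.

## 5 Case study

Two exactly solvable examples show that both the placement of the caps and the choice of metric matter. Each uses a periodic input, made stationary by a uniformly random phase, and $T=\infty$.

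### 5.1 Caps on lenders

For two agents, the theorem can equally be read as saying that some agent *lends* at the maximum rate. This reading does not extend to three agents.

Take the path $1-2-3$ with $B=(2,1,1)$, unit line capacities in both directions, and $\varphi_{ij}(x)=\min(1,2[x]_+)$ on each line. Overflow is handled as before. Replace our caps by lender caps $a_i\in[0,1]$. An empty agent in deficit now receives energy at rate $a_i$ from each neighbour $i$ with a nonempty battery, provided these rates add up to at most its deficit.

One period of the input is shown below. The last two phases empty all batteries, so every period starts from $b=0$.

| Duration | $r$ | $b$ at the end of the phase |
|---|---|---|
| 1 | $(0,1,0)$ | $(0,\ 1,\ 0)$ |
| 1 | $(0,0,-1)$ | $(0,\ 1-a_2,\ 0)$ |
| 1 | $(0,2,0)$ | $(1-\frac{a_2}2,\ 1,\ 1-\frac{a_2}2)$ |
| 1 | $(0,-2,0)$ | $(1-\frac{a_1+a_2}2,\ 0,\ 1-\frac{a_2+a_3}2)$ |
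| 2 | $(0,0,1)$ | $(2-\frac{a_1+2a_2+a_3}2,\ 1,\ 1)$ |
| 1 | $(0,-1,-1)$ | $(2-\frac{a_1+2a_2+a_3}2,\ 0,\ 0)$ |
| 1 | $(-2,0,0)$ | $(0,\ 0,\ 0)$ |

Agent 1 loses load only in the last phase, so
$$\mathsf{LLR}_1(a)=\frac{a_1+2a_2+a_3}{16}.$$
Thus $a=0$ is Pareto-optimal, and every configuration with a maximal cap is worse for Agent 1. The analogue of Part 4 of Theorem 4.4 fails.

Diversity does not help. Use this input with probability $39/40$. Otherwise, use a stationary irreducible Markov chain on the union of $\{-1,1\}^3$ and the vectors $r$ in the table. The resulting input is stationary and diverse. Extend the lending rule to the new situations in any way under which no agent loses more than its deficit. Then $\mathsf{LLR}_1(0)\le2/40$, whereas $\mathsf{LLR}_1(a)\ge39/640>2/40$ whenever $\max_ia_i=1$. So the analogue of Part 4 still fails, and those of Parts 1 and 2 cannot both hold.

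### 5.2 A nonlinear penalty

Return to the mechanism of Section 2.2, with two agents, unit batteries and unit lines. Let $r$ cycle through $(1,0),(0,-1),(0,1),(-1,0)$ with durations $1,2,1,2$.

Under the maximal caps $(1,1)$, each agent loses load at rate $1$ for one time unit per period. Under the caps $(\frac12,\frac12)$, each loses load at rate $\frac12$ for two time units. If the cost is the time average of $\lambda_i^2$, the second configuration halves both costs. Theorem 4.4 therefore does not extend to general convex penalties on the instantaneous loss.

## 6 Concluding remarks

We have shown that, for diverse inputs, the two-agent frontier of [1] persists on every strongly connected lossless network, provided the caps apply to borrowers.

Several questions remain. Transmission losses add a term to the balance (5), so a larger cap need no longer reduce the total loss. Section 5.2 shows that convex penalties call for a different description of the frontier. Finally, our configurations are acceptable to each individual agent, but we have not determined when they are also stable against a group leaving to form its own network.

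## Appendix

### A. Proof of Lemma 2.2

**Stability and uniqueness.** Let $s_i=\operatorname{sign}(\tilde z_i-z_i)$. Where $\tilde b_i\ne b_i$, this is the sign of $\tilde b_i-b_i$. Elsewhere, the two derivatives agree a.e. Hence, a.e.,
$$\frac d{dt}\|\tilde b-b\|=\sum_is_i\,\frac{d}{dt}(\tilde b_i-b_i).$$

By Table 1, $s_i(\tilde\sigma_i-\sigma_i)=|\tilde\sigma_i-\sigma_i|$. Let $\lambda_i'$ be the loss rate that the table assigns to $(\tilde z_i,h_i)$. Then $s_i(\lambda'_i-\lambda_i)=-|\lambda'_i-\lambda_i|$ and $|\tilde\lambda_i-\lambda'_i|\le|\tilde h_i-h_i|$. Therefore
$$s_i(\tilde\lambda_i-\lambda_i)\le-|\tilde\lambda_i-\lambda_i|+2|\tilde h_i-h_i|.$$
Now substitute (1), apply Lemma 2.1, and use $\|\tilde h-h\|\le\|\tilde r-r\|+\|\tilde c-c\|$. Integration gives (3), which implies uniqueness.

**Local existence for a constant input.** Fix $r\in\mathbb R^n$ and a state $b$. Let $G(z)$ be the right side of (1), a continuous function of $z$. Take $M>2+\|r\|+\sum_{i,j}C_{ij}$, and put
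$$K_i=\begin{cases}[-M,0]&\text{if }b_i=0,\\ \{b_i\}&\text{if }0<b_i<B_i,\\ [B_i,B_i+M]&\text{if }b_i=B_i.\end{cases}$$
By Brouwer's theorem, some $z\in K=\prod_iK_i$ equals the Euclidean projection of $z+G(z)$ onto $K$.

Our choice of $M$ gives $G_i>0$ when $z_i=-M$, and $G_i<0$ when $z_i=B_i+M$. Neither value can therefore occur at the fixed point. Consequently:

- $G_i(z)=0$ if $z_i\notin[0,B_i]$;
- $G_i(z)\ge0$ if $z_i=0$;
- $G_i(z)\le0$ if $z_i=B_i$.

For small $t\ge0$, the only coordinates of $z+tG(z)$ that move stay in $[0,B_i]$, where $u_i,\lambda_i,\sigma_i$ vanish. These status vectors therefore define a trajectory on a short interval, with $\dot b,\lambda,\sigma$ constant.

**Step inputs.** For a constant input, let $t^*$ be the supremum of the times up to which a trajectory exists. By uniqueness, these trajectories combine into one on $[0,t^*)$. By (2),
$$|\dot b_i|\le2|r_i|+\sum_{k,l}C_{kl},\tag{9}$$
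and $\lambda,\sigma$ are bounded. If $t^*$ were finite, $b$ would have a limit at $t^*$, and local existence would extend the trajectory. So $t^*=\infty$. Concatenation gives existence for step inputs.

**General inputs.** On a bounded interval, choose step functions $r^m\to r$ in $L^1$. By (3), their trajectories converge to a triple $(b,\lambda,\sigma)$, uniformly in the first component and in $L^1$ in the other two. The integrated form of (9) passes to the limit, so $b$ is absolutely continuous.

Let $t$ be a point of differentiability of $b$ and a Lebesgue point of $r,\lambda,\sigma$. Take the fixed point $z$ above for the state $b(t)$ and the constant input $r(t)$. Let $\hat\lambda,\hat\sigma$ be its rates. Apply (3) on $[t,t+\tau]$ to the resulting local trajectory and the $m$th trajectory, and let $m\to\infty$. For small $\tau$, this gives
$$\|b(t+\tau)-b(t)-\tau G(z)\|+\int_t^{t+\tau}\big(\|\lambda-\hat\lambda\|+\|\sigma-\hat\sigma\|\big)\le3\int_t^{t+\tau}\|r-r(t)\|=o(\tau).$$
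Hence $\dot b(t)=G(z)$, $\lambda(t)=\hat\lambda$ and $\sigma(t)=\hat\sigma$. The limit is therefore a trajectory. By uniqueness, the trajectories on different bounded intervals are consistent. ∎

### B. Proof of Lemma 3.3

We use two observations.

*Free motion.* If the path $b(0)+\int_0^tr$ stays in $\prod_i[0,B_i]$, then it is the trajectory under every configuration, with $z=b$ and $\lambda=\sigma=0$.

*Steering.* Put $T_1=\|B\|/\kappa$. Let $x,y$ lie in an open box $Q\subseteq\prod_i(0,B_i)$. By (D1), $(y-x)/T_1$ is a convex combination of finitely many vectors of $R$. Cycle through these vectors $N$ times during $[0,T_1]$, using the weights as time fractions. The free motion from $x$ ends at $y$. For large $N$, it stays close to the segment $[x,y]$ and hence in $Q$.

Write $\Delta=b-\tilde b$, which is nonnegative by Lemma 3.2. Call the pair of systems *interior* if both states lie in $\prod_i(0,B_i)$. From an interior pair, steering moves $\tilde b$ to any point of $\prod_i(0,B_i-\Delta_i)$ in time $T_1$, leaving $\Delta$ unchanged.

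In the steps below, exhibiting status vectors is enough to identify the trajectory, by uniqueness.

**Step 1: empty all batteries.** Apply $\rho^-$ for time $T_1$. By (1) and (2), in either system,
$$\sum_i\dot b_i\le\sum_{i:\,b_i>0}\rho_i^-.$$
The right side is at most $-\kappa$ unless $b=0$, in which case it is zero. Both systems therefore end at $0$. The remaining steps do not depend on the initial states.

**Step 2: enter the interior.** Choose an interior point $x$ with $\|x\|<\min_iB_i/2$. Apply an input that would steer $x$ to $B/2$. By (3), both systems end within $\|x\|$ of $B/2$, so the pair is interior.

**Step 3: open a gap.** Since $c_j<c_{j,\max}$, some $\rho\in R$ has $-\rho_j>c_j$. Choose $y$ with $y_j=0$ and $0<y_i<B_i-\Delta_i$ for $i\ne j$. For a small $\tau>0$, steer $\tilde b$ to $y-\tau\rho$, and then apply $\rho$ for time $\tau$. Now $\tilde b=y$.

Continue with $\rho$ for a short time. In the $\sim$ system, Agent $j$ stays empty and imports at rate $\tilde m=\min(\tilde c_j,-\rho_j)>c_j$. Indeed, since $\tilde m\le\sum_iC_{ij}$, some $w\in[0,1]$ satisfies $\sum_i\varphi_{ij}(w)=\tilde m$. The statuses $\tilde z_j=-1-w$ and $\tilde z_i=\tilde b_i$ for $i\ne j$ give this motion.

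In the original system, Agent $j$ likewise imports at rate $c_j$ if $\Delta_j=0$, and it imports nothing if $\Delta_j>0$. In either case, $\sum_{i\ne j}\Delta_i$ strictly increases.

By (D1), some vector of $R$ has a positive $j$th entry. Applying it briefly gives, by free motion, an interior pair with $\Delta\ne0$.

**Step 4: spread the gap.** Suppose that $\Delta$ has a zero entry. By strong connectivity, there are $i,k$ with $\Delta_i>0$, $\Delta_k=0$ and $C_{ik}>0$. By (D1), some $\rho\in R$ has $\rho_i>0$. As in Step 3, steer and then apply $\rho$ so that $b_i$ reaches $B_i$ while all other levels in both systems, including $\tilde b_i$, are interior.

Continue with $\rho$ for a short time. The $\sim$ system moves freely. In the original system, Agent $i$ stays full, with a status $z_i>B_i$ that solves
$$\sum_l\varphi_{il}(u_i)+\sigma_i=\rho_i.$$
Such a status exists by continuity, and it has $u_i>0$. All other signals are zero, so Agent $k$ receives energy and $\Delta_k$ becomes positive. No entry of $\Delta$ other than $\Delta_i$ decreases, and $\Delta_i$ stays positive over a short time. A brief application of $\rho^-$ makes the pair interior again.

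After at most $n-1$ repetitions, the pair is interior and $0<\Delta_i<B_i$ for every $i$.

**Step 5 for $\rho^L$.** For a small $\tau>0$, steer $\tilde b$ to $-\tau\rho^-$, and then apply $\rho^-$ for time $\tau$. Now $\tilde b=0$ and $b=\Delta$.

Continue with $\rho^-$ for a short time $\tau'$. The original system moves freely and loses no load. The $\sim$ system stays empty, with all signals equal to $-1$ and $\tilde\lambda_k=-\rho_k^-\ge\kappa$ for every $k$. Thus $\tilde\ell_k-\ell_k$ grows by at least $\kappa\tau'$.

**Step 5 for $\rho^O$.** By (D1), some $\rho\in R$ has $q=\sum_i\rho_i>0$. The point $B-\Delta$ is interior. We can therefore choose a small $\tau>0$, and then a small $\eta\in(0,q\tau)$, such that free motion under $\rho$ from any point within $\eta$ of $B-\Delta$ stays interior for time $\tau$.

Steer until $\|B-b\|\le\eta$, and apply $\rho$ for time $\tau$. The $\sim$ system moves freely and spills nothing. The original system receives net energy $q\tau$ and has room for at most $\eta$. It therefore spills at least $q\tau-\eta>0$.

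**Conclusion.** By (4), neither $\tilde\ell_k-\ell_k$ for $k\ne j$ nor $\mathcal O-\tilde{\mathcal O}$ ever decreases. So $\delta=\min(\kappa\tau',\,q\tau-\eta)$ works.

Each pattern has at most $n+3$ stages of length $T_1$. Its remaining pieces can be chosen to have total length below $T_1$. Extend it arbitrarily within $R$, as a step function, to length $(n+4)T_1=T_0$. ∎

### C. The two-agent mechanism

Let $n=2$ and $C_{12}=C_{21}=C$, and put $m_j=\min(c_j,[r_j]_-)\le C$. Let $i$ denote the agent other than $j$. Call $j$ *short* if $b_j=0$ and $r_j<0$. Call $i$ *overflowing* if $b_i=B_i$ and $r_i>0$, with the further requirement $r_i>m_j$ when $j$ is short.

The transfers prescribed in [1] arise from the following signals.

1. Agent $i$ is overflowing and $j$ can absorb $\min(C,r_i)$. Take $u_j=0$ and $\varphi_{ij}(u_i)=\min(C,r_i)$, with $u_i=1$ if $r_i>C$. If $j$ is short, its remaining loss rate is at most $h_j$.
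2. Agent $i$ is overflowing, while $j$ is full and cannot absorb that rate. Take $u_i=1$ and $u_j\in[0,1]$ with $\varphi_{ij}(1-u_j)=[r_j]_-$. Here a battery that overflow would refill instantly is understood to remain full.
3. Agent $j$ is short, and $i$ is not overflowing but can supply $m_j$ from its battery or its surplus. Take $u_i=0$, $\lambda_j=h_j$, and $u_j\in[-1,0]$ with $\varphi_{ij}(-u_j)=m_j$.
4. Agent $j$ is short, and $i$ is empty with $r_i<m_j$. Take $u_j=-1$ and $u_i\in[-1,0]$ with $\varphi_{ij}(1+u_i)=[r_i]_+$. Then $\lambda_j=-r_j-[r_i]_+\ge h_j$ and $\lambda_i=[r_i]_-$.
5. In all other cases, take $u=0$.

The required signals exist by continuity of $\varphi_{ij}$, and each case agrees with Table 1. The dynamics of [1] thus form a trajectory in our sense. By Lemma 2.2, the two mechanisms have the same battery levels and the same lost loads.
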